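\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{claim}[dfn]{Claim}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{Err}
\DeclareMathOperator{\supp}{Supp}

\begin{document}

\title[Bracketed mean values]{Worst-case rate of convergence of bracketed mean values in $\mathbb{R}$-trees and Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We average $n$ bounded, independent, identically distributed random variables by geodesic interpolation along an arbitrary bracketing; Sturm's inductive mean value is one such average. For every bracketing we determine, up to universal constants, the worst-case mean distance to the barycenter over all $\mathbb{R}$-trees, and over all Hadamard manifolds of a given dimension $m\geq 2$. The two answers differ, in the extreme case by a factor of order $\sqrt{\log n/\log\log n}$. This characterizes the bracketings to which Funano's Gaussian estimates extend. They must have depth of order $n$, even if arbitrary nonrandom weights are allowed.
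\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

In this paper we determine how the rate in the weak law of large numbers in CAT$(0)$-spaces depends on the way the mean value is bracketed (the terminology is recalled in Section 2).

Let $Y_1,\dots,Y_n$ be independent random variables with a common law $\nu$ on a separable CAT$(0)$-space $N$. Throughout, the support of $\nu$ has diameter $D\in(0,\infty)$, and $b(\nu)$ is the barycenter of $\nu$. The inductive mean value $s_n$ is obtained from $s_1=Y_1$ by moving, at the $k$-th step, the fraction $1/k$ of the way towards $Y_k$. K.-T. Sturm \cite[Theorem 4.7]{sturm} showed that
\begin{align}\label{sturm}
 \E\, d(s_n,b(\nu))^2\leq \frac1n\,\E\, d(Y_1,b(\nu))^2 .
\end{align}
K. Funano \cite{funano} proved the Gaussian estimate
\begin{align}\label{gauss}
 \Pp\big(d(s_n,b(\nu))\geq r\big)\leq C_1e^{-C_2nr^2/D^2}\qquad(r>0),
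\end{align}
where $C_1,C_2>0$ are universal for $\mathbb{R}$-trees and depend only on the dimension for Hadamard manifolds. V.-E. Brunel and J. Serres \cite{bs1,bs2} later obtained universal constants in all CAT$(0)$-spaces.

The inductive mean value corresponds to the bracketing $(\cdots((y_1y_2)y_3)\cdots)y_n$, and its $n-1$ steps have to be performed one after another. Other bracketings arise as soon as one averages parts of the sample separately and merges the results. By a \emph{bracketing} we mean a rooted tree $\tau$ with leaves $1,\dots,n$, $n\geq2$, in which each of the other vertices, called \emph{inner}, has two children. Let $L_v$ be the set of leaves below a vertex $v$, and $n_v:=\#L_v$. We place $Y_i$ at the leaf $i$. At an inner vertex $v$ with children $u,w$ we move from the point at $u$ the fraction $n_w/n_v$ of the way towards the point at $w$. The point $s_\tau$ obtained at the root is the \emph{bracketed mean value}. In a Hilbert space it is the arithmetic mean for every $\tau$. The bracketing that gives $s_n$ is called the \emph{comb}.

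The starting point of Funano's proof is a Lipschitz property of $s_n$, and every $s_\tau$ shares it. As a result, $d(s_\tau,b(\nu))$ always concentrates around
\begin{align*}
 \err(\tau,\nu):=\E\, d(s_\tau,b(\nu)),
\end{align*}
in the sense that
\begin{align}\label{conc}
 \Pp\big(|d(s_\tau,b(\nu))-\err(\tau,\nu)|\geq r\big)\leq 2e^{-2nr^2/D^2}
\end{align}
(Lemma \ref{lip}). Whether (\ref{gauss}) extends to $s_\tau$ is therefore decided by the size of $\err(\tau,\nu)$. We find its worst-case order for every $\tau$.

Let $\eps_1,\dots,\eps_n$ be independent uniform random signs. We put
\begin{align*}
 R(\tau):=\E\max_A\sum_{v\in A}\sum_{i\in L_v}\eps_i,
\end{align*}
where $A$ runs over all \emph{antichains}, that is, possibly empty sets of inner vertices $v$ whose sets $L_v$ are pairwise disjoint.

\begin{thm}\label{mth1}
Let $\tau$ be a bracketing with $n$ leaves. If $N$ is an $\mathbb{R}$-tree, then
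\begin{align*}
 \err(\tau,\nu)\leq 3D\,\frac{R(\tau)}{n}.
\end{align*}
Conversely, there is a three-point measure $\nu$ on the tripod, independent of $\tau$, such that
\begin{align*}
 \err(\tau,\nu)\geq \frac{D}{12}\,\frac{R(\tau)}{n}.
\end{align*}
\end{thm}

Hadamard manifolds require another invariant. For an inner vertex $v$ with children $u,w$, we put
\begin{align*}
 H_v:=\begin{cases}
 \sqrt2&\text{if $u$ and $w$ are leaves},\\
 \sqrt{H_u^2+1}&\text{if $u$ is inner and $w$ is a leaf},\\
 H_u+H_w&\text{if $u$ and $w$ are inner},
 \end{cases}
\end{align*}
and denote by $H(\tau)$ the value at the root.

\begin{thm}\label{mth2}
Let $\tau$ be a bracketing with $n$ leaves. In every CAT$(0)$-space we have
\begin{align*}
 \err(\tau,\nu)\leq D\,\frac{H(\tau)}{n}.
\end{align*}
Conversely, there is a three-point measure $\nu$ on a two-dimensional CAT$(0)$-space, both independent of $\tau$, such that
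\begin{align}\label{lowH}
 \err(\tau,\nu)\geq \frac{D}{2500}\,\frac{H(\tau)}{n}.
\end{align}
For each $m\geq2$ there is also an $m$-dimensional Hadamard manifold, independent of $\tau$, on which $(\ref{lowH})$ holds for a three-point measure depending on $\tau$.
\end{thm}

Let $c(\tau)$ be the number of inner vertices both of whose children are leaves. We call a sequence $(\tau_k)$ of bracketings \emph{Gaussian} on a class of spaces if the $s_{\tau_k}$ satisfy (\ref{gauss}) with constants independent of $k$, of the space in the class, and of $\nu$.

\begin{cor}\label{cor}
Let $(\tau_k)$ be a sequence of bracketings with $n_k$ leaves.
\begin{enumerate}
\item $s_{\tau_k}\to b(\nu)$ in probability for every boundedly supported $\nu$ on every CAT$(0)$-space if and only if $c(\tau_k)/n_k\to0$.
\item $(\tau_k)$ is Gaussian on $\mathbb{R}$-trees if and only if $R(\tau_k)=O(\sqrt{n_k})$.
\item Given $m\geq2$, $(\tau_k)$ is Gaussian on $m$-dimensional Hadamard manifolds if and only if $H(\tau_k)=O(\sqrt{n_k})$. In this case it is Gaussian on all CAT$(0)$-spaces.
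\end{enumerate}
\end{cor}

For the comb, the two classes of spaces considered by Funano obey the same estimate. For general bracketings they do not, and we find the largest possible gap.

\begin{thm}\label{mth3}
There is a universal constant $C$ such that every bracketing with $n\geq3$ leaves satisfies
\begin{align*}
 R(\tau)\leq H(\tau)\leq C\sqrt{\frac{\log n}{\log\log n}}\;R(\tau).
\end{align*}
Moreover, there are bracketings $\tau_k$ with $n_k\to\infty$ leaves such that
\begin{align*}
 R(\tau_k)\leq C\sqrt{n_k}\quad\text{and}\quad H(\tau_k)\geq\frac1C\sqrt{\frac{n_k\log n_k}{\log\log n_k}}.
\end{align*}
This sequence is Gaussian on $\mathbb{R}$-trees but not on Hadamard surfaces.
\end{thm}

The \emph{depth} of $\tau$ is the largest number of inner vertices on a path from the root to a leaf. It is the number of rounds needed to compute $s_\tau$ in parallel. In a \emph{weighted bracketing}, the fractions $n_w/n_v$ are replaced by arbitrary nonrandom numbers in $(0,1)$.

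\begin{thm}\label{mth4}
$(1)$ For the measure on the tripod in Theorem $\ref{mth1}$ and every bracketing $\tau$ of depth $h$, we have $\err(\tau,\nu)\geq D/(60\sqrt h)$.

$(2)$ For every weighted bracketing $\tau$ of depth $h$ with $n$ leaves, there is a finitely supported measure $\nu$ on an $\mathbb{R}$-tree such that
\begin{align*}
 \err(\tau,\nu)\geq\frac{D}{70\sqrt{h\log_2(2n/h)}}.
\end{align*}
Such a measure also exists on the hyperbolic space $\mathbb{H}^m$, $m\geq2$.
\end{thm}

By (1) and (\ref{sturm}), a bracketing of depth $h$ with any number of sample points improves by at most a constant factor, in the worst case, on the inductive mean value of $h+1$ points. By (2), a Gaussian estimate on either class forces $h/n$ to be bounded away from zero, whatever the weights. For $\mathbb{R}$-trees the logarithm in (2) cannot be omitted (Remark \ref{weights}).

The closest earlier lower bound that we know is due to O. Shamir, N. Srebro and T. Zhang \cite[Theorem 1]{ssz}. For a stochastic convex optimization problem on the line, they showed that averaging the empirical minimizers of independent subsamples may be no better than using one subsample, because averaging does not reduce bias. That observation also lies behind our examples. The task here is to measure the bias created at each vertex of an arbitrary tree, which depends on the bias already created below it. For the comb, our upper bounds add nothing to \cite{sturm,bs1}.

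We treat only schemes in which each sample point is used once. The measures in our lower bounds on manifolds have large diameter, depending on $\tau$. They test estimates that are uniform in $\nu$, such as (\ref{gauss}); we claim no lower bound on the asymptotics for a fixed measure on a fixed smooth manifold.

\section{Preliminaries}

\subsection{Basics of CAT(0)-spaces}
Our references for this subsection are \cite{bh,sturm}. All spaces are assumed separable. A complete geodesic space $N$ is a \emph{CAT$(0)$-space} if
\begin{align}\label{cat}
 d(z,\gamma(t))^2\leq(1-t)d(z,\gamma(0))^2+t\,d(z,\gamma(1))^2-t(1-t)d(\gamma(0),\gamma(1))^2
\end{align}
for all $z\in N$, all geodesics $\gamma:[0,1]\to N$ and all $t\in[0,1]$. Examples are \emph{$\mathbb{R}$-trees}, the complete geodesic spaces in which two points are joined by only one arc, and \emph{Hadamard manifolds}, the complete simply connected Riemannian manifolds of nonpositive sectional curvature. The geodesic $\gamma_{x,y}$ from $x$ to $y$ is unique, and by \cite[Corollary 2.5]{sturm},
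\begin{align}\label{conv}
 d(\gamma_{x,y}(t),\gamma_{x',y'}(t))\leq(1-t)d(x,x')+t\,d(y,y').
\end{align}
The \emph{barycenter} $b(\nu)$ is the unique minimizer of $z\mapsto\int d(z,y)^2d\nu(y)$. We denote the minimum by $\sigma^2$.

\begin{thm}[{Variance inequality, \cite[Proposition 4.4]{sturm}}]\label{var}
For all $z\in N$ we have $\int d(z,y)^2d\nu(y)\geq\sigma^2+d(z,b(\nu))^2$.
\end{thm}

Taking $z\in\supp\nu$, we see that $\sigma\leq D$ and $d(z,b(\nu))\leq D$.

We denote the root of a bracketing by $o$, and write $u\leq v$ if $L_u\subset L_v$. Prescribing the fractions of a weighted bracketing amounts to prescribing weights $p_1,\dots,p_n>0$ with sum $1$. With $p_v:=\sum_{i\in L_v}p_i$, the points $s_v$ are then given by $Y_i$ at the leaf $i$ and by
\begin{align*}
 s_v=\gamma_{s_u,s_w}(p_w/p_v)
\end{align*}
at an inner vertex $v$ with children $u,w$. Unless weights are mentioned, $p_i=1/n$.

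Our examples are \emph{bouquets}: spaces obtained by gluing finitely many closed convex Euclidean cones at their apexes. They are CAT$(0)$ by \cite[Theorem II.11.1]{bh}. We denote the common apex by $0$, the distance from $z$ to $0$ by $|z|$, and the dilations by $z\mapsto\lambda z$. If $z,z'$ lie in a common cone, we put $z\oplus z':=z+z'$. Otherwise, naming the points so that $|z|\geq|z'|$, we put
\begin{align*}
 z\oplus z'=z'\oplus z:=(1-|z'|/|z|)\,z .
\end{align*}
A geodesic between different cones passes through $0$, and hence
\begin{align}\label{oplus}
 (p+p')\,\gamma_{z,z'}\Big(\frac{p'}{p+p'}\Big)=pz\oplus p'z'\qquad(p,p'>0).
\end{align}
The next lemma transfers examples from bouquets to manifolds.

\begin{lem}\label{transfer}
Let $\nu$ be a finitely supported measure on a bouquet $K$, and $\iota$ a map from $K$ to a CAT$(0)$-space $N$ such that $|d_N(\iota(x),\iota(y))-d_K(x,y)|$ is bounded. Put $\iota_\lambda(x):=\iota(\lambda x)$ and $\nu^\lambda:=(\iota_\lambda)_*\nu$, and let $D_\lambda$ be the diameter of $\supp\nu^\lambda$. Then, for every weighted bracketing $\tau$,
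\begin{align*}
 \lim_{\lambda\to\infty}\err(\tau,\nu^\lambda)/D_\lambda=\err(\tau,\nu)/D .
\end{align*}
\end{lem}

\begin{proof}
We have $d_N(\iota_\lambda x,\iota_\lambda y)=\lambda d_K(x,y)+O(1)$, so $D_\lambda/\lambda\to D$. Fix $x,y\in K$ and $t\in[0,1]$. Apply (\ref{cat}) to the point $\iota_\lambda(\gamma_{x,y}(t))$ and the geodesic from $\iota_\lambda x$ to $\iota_\lambda y$. The terms of order $\lambda^2$ cancel, whence
\begin{align*}
 d_N\big(\iota_\lambda(\gamma_{x,y}(t)),\gamma_{\iota_\lambda x,\iota_\lambda y}(t)\big)=O(\sqrt\lambda).
\end{align*}
By (\ref{conv}) and induction, for each of the finitely many $(y_i)\in(\supp\nu)^n$,
\begin{align}\label{approx}
 d_N\big(\iota_\lambda(s_\tau(y_1,\dots,y_n)),s_\tau(\iota_\lambda y_1,\dots,\iota_\lambda y_n)\big)=o(\lambda).
\end{align}
Using (\ref{approx}) for the comb with $k$ leaves, and (\ref{sturm}) in both spaces, we get
\begin{align*}
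 \limsup_{\lambda\to\infty}\lambda^{-1}d_N\big(\iota_\lambda(b(\nu)),b(\nu^\lambda)\big)\leq 2D/\sqrt k .
\end{align*}
As $k$ is arbitrary, this upper limit is zero. The lemma now follows from (\ref{approx}).
\end{proof}

\subsection{Invariants of bracketings}
We first recall some facts on independent random variables. We write $x^\pm:=\max\{\pm x,0\}$.

\begin{thm}[{Bounded differences, \cite{mcd}}]\label{mcd}
Let $F$ be a function of $n$ independent random variables which changes by at most $c_i$ when only the $i$-th variable is changed. Then $\Pp(F\geq\E F+r)\leq\exp(-2r^2/\sum_ic_i^2)$ for all $r\geq0$.
\end{thm}

A sum $S=\sum a_i\eps_i$ satisfies $\E S^4\leq3(\E S^2)^2$, so H\"older's inequality gives
\begin{align}\label{khin}
 \E S^+=\tfrac12\E|S|\geq\Big(\frac1{12}\sum a_i^2\Big)^{1/2}.
\end{align}
We also need the standard lower bound
\begin{align}\label{reverse}
 \Pp(\eps_1+\dots+\eps_\ell\geq s)\geq 11^{-1-8s^2/\ell}\qquad(0<s\leq\ell).
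\end{align}
To check it, put $k:=\lceil8s^2/\ell\rceil$. If $k>\ell$, the probability is at least $2^{-\ell}\geq11^{-k}$. Otherwise split the signs into $k$ blocks of size at least $\ell/(2k)$. By the Paley--Zygmund inequality, each block has sum at least $\frac12\sqrt{\ell/(2k)}\geq s/k$ with probability at least $3/32>1/11$.

For an inner vertex $v$, let $\ell_v\in\{0,1,2\}$ be the number of its children that are leaves. Its children are always called $u,w$, and $u$ is the inner one if $\ell_v=1$. Let $R_v$ be the invariant $R$ of the subtree with root $v$. For $\xi\in\mathbb{R}^n$ we define
\begin{align*}
 Z_i(\xi):=\xi_i\quad\text{at a leaf},\qquad Z_v(\xi):=(Z_u(\xi)+Z_w(\xi))^+\quad\text{at an inner vertex}.
\end{align*}
Along a comb this is Lindley's recursion from queueing theory \cite{lindley}. We abbreviate $Z_v:=Z_v(\eps_1,\dots,\eps_n)$.

\begin{lem}\label{rec}
The function $Z_v(\xi)$ is convex, positively homogeneous, and nondecreasing and $1$-Lipschitz in each variable. For inner $v$ we have $R_v=\E Z_v$, and
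\begin{align*}
 R_v=\begin{cases}
 1/2&\text{if }\ell_v=2,\\
 R_u+\frac12\Pp(Z_u=0)&\text{if }\ell_v=1,\\
 R_u+R_w&\text{if }\ell_v=0.
 \end{cases}
\end{align*}
\end{lem}

\begin{proof}
An antichain in the subtree with root $v$ is either $\{v\}$ or a union of antichains in the subtrees with roots $u$ and $w$. By induction,
\begin{align*}
 Z_v(\xi)=\max_A\Big(\sum_{i\in L_v}\xi_i-\sum_{v'\in A}\sum_{i\in L_{v'}}\xi_i\Big),
\end{align*}
where $A$ runs over these antichains. This gives the first assertion and, by the symmetry of the signs, $R_v=\E Z_v$. The recursion follows since $Z_u$ is a nonnegative integer when $u$ is inner.
\end{proof}

Call a nonnegative function $F$ on the inner vertices \emph{superadditive} if $F_v$ is at least the sum of its values at the inner children of $v$. Then
\begin{align}\label{anti}
 \sum_{v\in A}F_v\leq F_o\qquad\text{for every antichain }A.
\end{align}
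By Lemma \ref{rec}, the function $v\mapsto R_v$ is superadditive.

\begin{lem}\label{basic}
For a bracketing $\tau$ of depth $h$ with $n$ leaves,
\begin{align*}
 \max\Big\{\frac{c(\tau)}2,\ \sqrt{\frac n{12}},\ \frac{n}{\sqrt{24h}}\Big\}\leq R(\tau)\leq H(\tau)\leq\sqrt{c(\tau)\,n}.
\end{align*}
\end{lem}

\begin{proof}
The first lower bound follows from (\ref{anti}), and the second from $Z_o\geq(\sum\eps_i)^+$ and (\ref{khin}). We prove the third by induction. If $n\leq2h$, which includes the case $\ell_o=2$, it follows from the second. If $\ell_o=0$, we add the bounds for the two subtrees. If $\ell_o=1$ and $n>2h$, then $(1-1/n)^2\geq1-1/h$, and so
\begin{align*}
 R(\tau)\geq\frac{n-1}{\sqrt{24(h-1)}}\geq\frac n{\sqrt{24h}}.
\end{align*}

We always have $\|Z_v\|_2\leq\|Z_u\|_2+\|Z_w\|_2$, and $\|Z_v\|_2^2\leq\|Z_u\|_2^2+1$ if $w$ is a leaf. Hence $R_v\leq\|Z_v\|_2\leq H_v$. The last inequality follows by induction, using the Cauchy--Schwarz inequality when $\ell_o=0$.
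\end{proof}

The next lemma is the classical Horton--Strahler decomposition (cf.~\cite{frv}). An \emph{end} of a rooted tree is a vertex without children. A \emph{vertical path} is a sequence of vertices each of which is a child of the next; the last one is its \emph{top}.

\begin{lem}\label{layers}
The vertices of a finite rooted tree with $k$ ends can be partitioned into at most $\log_2(2k)$ layers, each of which is a disjoint union of vertical paths with pairwise incomparable tops.
\end{lem}

\begin{proof}
The vertices whose subtree contains exactly one end form such a layer. The remaining vertices, if any, form a rooted tree with at most $k/2$ ends, to which we apply induction.
\end{proof}

\section{Proof of the main theorems}

\subsection{Upper bounds}
The following argument is that of \cite[Lemma 3.1]{funano}, combined with real-valued concentration as in \cite{bs1}.

\begin{lem}\label{lip}
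The inequality $(\ref{conc})$ holds for every bracketing in every CAT$(0)$-space.
\end{lem}

\begin{proof}
By (\ref{conv}) and induction, $n_vd(s_v(y),s_v(y'))\leq\sum_{i\in L_v}d(y_i,y_i')$ for $y,y'\in N^n$. We apply Theorem \ref{mcd} to $\pm d(s_\tau,b(\nu))$ with $c_i=D/n$.
\end{proof}

\begin{lem}\label{upH}
In every CAT$(0)$-space, $n_v^2\,\E\, d(s_v,b(\nu))^2\leq\sigma^2H_v^2$ for all inner vertices $v$.
\end{lem}

\begin{proof}
Put $b:=b(\nu)$ and $e_v:=n_v\|d(s_v,b)\|_2$. At a leaf, $e_v=\sigma$. By (\ref{conv}), $e_v\leq e_u+e_w$. If $w$ is a leaf, we use the induction step in Sturm's proof of (\ref{sturm}). With $t:=1/n_v$, the inequality (\ref{cat}), independence and Theorem \ref{var} give
\begin{align*}
 \E\, d(s_v,b)^2&\leq(1-t)\E\, d(s_u,b)^2+t\sigma^2-t(1-t)\big(\sigma^2+\E\, d(s_u,b)^2\big)\\
 &=(1-t)^2\E\, d(s_u,b)^2+t^2\sigma^2 .
\end{align*}
Thus $e_v^2\leq e_u^2+\sigma^2$ in this case, and the lemma follows by induction.
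\end{proof}

Let $T$ be an $\mathbb{R}$-tree and $b\in T$. The components of $T\setminus\{b\}$ are called \emph{branches}. For a union $U$ of branches, put $\psi_U(y):=d(y,b)$ if $y\in U$, and $\psi_U(y):=-d(y,b)$ otherwise. Such folding maps are a standard tool for barycenters in trees and open books; see \cite{hotz}.

\begin{lem}\label{fold}
For every weighted bracketing and every vertex $v$,
\begin{align}\label{dom}
 p_v\psi_U(s_v)\leq Z_v\big(p_1\psi_U(Y_1),\dots,p_n\psi_U(Y_n)\big).
\end{align}
Moreover, every $\nu$ on $T$ satisfies $\err(\tau,\nu)\leq3D\,\E Z_o(p_1\eps_1,\dots,p_n\eps_n)$.
\end{lem}

\begin{proof}
The inequality (\ref{dom}) follows by induction from
\begin{align*}
 \psi_U(\gamma_{x,y}(t))\leq\big((1-t)\psi_U(x)+t\psi_U(y)\big)^+ .
\end{align*}
If $x,y\in U$, this holds by the convexity of $d(\cdot,b)$. If $x,y\notin U$, the geodesic avoids $U$ and the left-hand side is nonpositive. In the remaining case $\psi_U\circ\gamma_{x,y}$ is affine.

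Now take $b=b(\nu)$ and put $\omega(B):=\int_Bd(y,b)\,d\nu(y)$. Let $B$ be a branch, and $x_t$ a unit-speed geodesic from $b$ into $B$. For $y\notin B$ we have $d(x_t,y)=d(b,y)+t$. For each $y\in B$ we have $d(x_t,y)=d(b,y)-t$ when $t$ is small. By dominated convergence, the right derivative of $\int d(x_t,y)^2d\nu(y)$ at $t=0$ is $2\omega(T)-4\omega(B)$. Hence $\omega(B)\leq\omega(T)/2$.

Enumerate the branches as $B_1,B_2,\dots$, and let $k$ be the first index with $\omega(B_1\cup\dots\cup B_k)>\omega(T)/2$. Each of the three sets $\bigcup_{i<k}B_i$, $B_k$, $\bigcup_{i>k}B_i$ has $\omega$-measure at most $\omega(T)/2$. If $U$ is one of them, then $\xi:=\psi_U(Y_1)$ satisfies $|\xi|\leq D$ and $\E\xi\leq0$. Bounding a convex nondecreasing function $f$ by its chord over $[-D,D]$, we get $\E f(\xi)\leq\E f(D\eps_1)$. We use this in (\ref{dom}), one variable at a time, to obtain
\begin{align*}
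 \E\,\psi_U(s_\tau)^+\leq D\,\E Z_o(p_1\eps_1,\dots,p_n\eps_n).
\end{align*}
The three functions $\psi_U^+$ add up to $d(\cdot,b)$, which finishes the proof.
\end{proof}

\subsection{Lower bounds}
Let $T_k$ be the bouquet of $k+1$ rays, numbered $0,\dots,k$; the \emph{tripod} is $T_2$. Let $\nu_k$ give mass $1/2$ to the point of norm $1$ on the ray $0$, and mass $1/(2k)$ to the point of norm $1$ on each other ray. Then $D=2$. Since no ray has mass above $1/2$, we have $\int d(z,y)^2d\nu_k(y)\geq1+|z|^2$, and so $b(\nu_k)=0$. Put $\psi(z):=|z|$ on the ray $0$ and $\psi(z):=-|z|$ elsewhere. The variables $\eps_i:=\psi(Y_i)$ are independent uniform signs.

\begin{proof}[Proof of Theorem $\ref{mth1}$]
The upper bound is Lemma \ref{fold} with $p_i=1/n$. For the lower bound, take $\nu=\nu_2$ and put $V_v:=n_vs_v$. By (\ref{oplus}), $V_v=V_u\oplus V_w$, so each $V_v$ has integer norm. We define
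\begin{align*}
 \Phi(z):=\psi(z)-\tfrac16\mathbf{1}_{\{\psi(z)\geq0\}}
\end{align*}
and prove by induction that $\E\Phi(V_v)\geq R_v/6$ for every inner $v$. Observe that $\psi(z\oplus z')=\psi(z)+\psi(z')$, except when one point lies on the ray $1$ and the other on the ray $2$. In that case the left-hand side is larger by $2\min\{|z|,|z'|\}$.

If $\ell_v=2$, then $\E\psi(V_v)=1/4$ and $\Pp(\psi(V_v)\geq0)=7/8$. Hence $\E\Phi(V_v)=5/48\geq R_v/6$.

If $\ell_v=0$, it suffices to see that $\Phi(z\oplus z')\geq\Phi(z)+\Phi(z')$ for points of integer norm. This is clear if $\psi(z)\geq0$ or $\psi(z')\geq0$. If both are negative, then either the points lie on the same ray and equality holds, or $\psi$ gains at least $2$.

Suppose that $\ell_v=1$. For $z$ of integer norm, $\E\Phi(z\oplus Y_1)-\Phi(z)$ equals $0$ if $\psi(z)\geq1$, equals $1/12$ if $z=0$, and is at least $1/2-1/6$ if $\psi(z)\leq-1$. Since $\psi(V_u)\leq Z_u$ by (\ref{dom}), Lemma \ref{rec} gives
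\begin{align*}
 \E\Phi(V_v)-\E\Phi(V_u)\geq\tfrac1{12}\Pp(\psi(V_u)\leq0)\geq\tfrac1{12}\Pp(Z_u=0)=\tfrac16(R_v-R_u).
\end{align*}
This completes the induction, and $n\err(\tau,\nu_2)=\E|V_o|\geq R(\tau)/6=DR(\tau)/12$.
\end{proof}

On the tripod no further bias is created while the mean stays on the ray $0$. To reach $H(\tau)$, we widen this ray to a quadrant. The transversal fluctuations then produce an outward drift, however far the mean is from the apex.

\begin{proof}[Proof of Theorem $\ref{mth2}$]
The upper bound follows from Lemma \ref{upH}.

Let $K$ be the bouquet of the quadrant $Q:=\{(x,y)\in\mathbb{R}^2\mid|y|\leq x\}$ and a ray $I$. Let $z_0$ be the point of norm $1$ on $I$, and put
\begin{align*}
 \nu:=\tfrac14\delta_{(1,1)}+\tfrac14\delta_{(1,-1)}+\tfrac12\delta_{z_0}.
\end{align*}
The integral $\int d(z,\cdot)^2d\nu$ equals $\frac32+|z|^2+|z|-x$ for $z=(x,y)\in Q$, and $\frac32+|z|^2+(\sqrt2-1)|z|$ for $z\in I$. Thus $b(\nu)=0$ and $\sigma^2=3/2$. Also $D=1+\sqrt2$.

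We define two functions on $K$ by
\begin{align*}
 \varphi(z)&:=x,& g(z)&:=\frac{y^2}{y^2+x+2}&&\text{for }z=(x,y)\in Q,\\
 \varphi(z)&:=-|z|,& g(z)&:=0&&\text{for }z\in I,
\end{align*}
and put $\Psi:=42\varphi+g-2$. We have
\begin{align}\label{super}
 \varphi(z\oplus z')\geq\varphi(z)+\varphi(z'),\qquad\Psi(z\oplus z')\geq\Psi(z)+\Psi(z').
\end{align}
Indeed, the first is an equality if the points lie in a common cone. For $z=(x,y)\in Q\setminus\{0\}$ and $z'\in I$, the difference of its two sides is $\min\{|z|,|z'|\}(1-x/|z|)\geq0$. The second follows from the first since $0\leq g\leq1$.

The drift of $\varphi$ vanishes on the axis $y=0$. The bounded correction $g$ makes the drift positive on all of $Q$.

\begin{claim}\label{drift}
We have $\E\Psi(z\oplus Y_1)\geq\Psi(z)$ for $z\in I$, and
\begin{align*}
 \E\Psi(z\oplus Y_1)\geq\Psi(z)+\frac1{3(x+3)}\qquad\text{for }z=(x,y)\in Q.
\end{align*}
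\end{claim}

\begin{proof}
The first assertion follows from (\ref{super}), $\E\varphi(Y_1)=0$ and $g(z)=0$. Let $z=(x,y)\in Q$, and put $r:=|z|\leq\sqrt2x$ and $a:=x+2$. We have $z\oplus(1,\pm1)=(x+1,y\pm1)$. The point $z\oplus z_0$ is $(1-1/r)z$ if $r\geq1$, and is the point of norm $1-r$ on $I$ otherwise. Therefore
\begin{align}\label{dphi}
 \E\varphi(z\oplus Y_1)-\varphi(z)=\frac{r-x}{2\max\{r,1\}}\geq\frac{y^2}{7a^2},
\end{align}
where we used $y^2=(r-x)(r+x)$ and $2\max\{r,1\}(r+x)\leq2\sqrt2(1+\sqrt2)a^2\leq7a^2$.

Put $q(s):=s/(s+a+1)$ for $s\geq0$. Then $0\leq q'\leq q'(0)=1/(a+1)$ and $q''\geq-2/(a+1)^2$. First, we have
\begin{align}\label{g1}
 g(z)=\frac{y^2}{y^2+a}\leq q(y^2)+\frac{y^2}{a^2}.
\end{align}
Secondly, $g(x+1,y\pm1)=q(y^2+1\pm2y)$. By Taylor's formula and $a+1\geq3$,
\begin{align}\label{g2}
 \frac12\sum_\pm g(x+1,y\pm1)&\geq q(y^2)+q'(y^2)-\frac{1+4y^2}{(a+1)^2}\\
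 &\geq q(y^2)+\frac1{a+1}-\frac{1+6y^2}{(a+1)^2}\notag\\
 &\geq q(y^2)+\frac2{3(a+1)}-\frac{6y^2}{a^2}.\notag
\end{align}
Thirdly, put $y':=(1-1/r)y$ if $r\geq1$, and $y':=0$ otherwise. Then
\begin{align*}
 y^2-y'^2\leq y^2\min\{1,2/r\}\leq\frac{4y^2}{r+2}\leq\frac{4y^2}a,
\end{align*}
and hence
\begin{align}\label{g3}
 g(z\oplus z_0)\geq q(y'^2)\geq q(y^2)-\frac{4y^2}{a^2}.
\end{align}
Averaging (\ref{g2}) and (\ref{g3}) and subtracting (\ref{g1}), we get
\begin{align*}
 \E g(z\oplus Y_1)-g(z)\geq\frac1{3(a+1)}-\frac{6y^2}{a^2}.
\end{align*}
Adding $42$ times (\ref{dphi}) proves the claim.
\end{proof}

Put $V_v:=n_vs_v$, so that $V_v=V_u\oplus V_w$. We show by induction that $\E\Psi(V_v)\geq H_v/24$ for every inner $v$. If $\ell_v=2$, then $\E\varphi(V_v)=\frac12(1-1/\sqrt2)>1/7$, so $\E\Psi(V_v)>4$. If $\ell_v=0$, we use (\ref{super}).

Suppose that $\ell_v=1$. By (\ref{super}), $\varphi(V_u)\geq\sum_{i\in L_u}\varphi(Y_i)$, which is a sum of independent uniform signs. Hence $\Pp(V_u\in Q)=\Pp(\varphi(V_u)\geq0)\geq1/2$. Lemma \ref{upH} and $H_u\geq\sqrt2$ give $\E|V_u|+3\leq4H_u$. By Claim \ref{drift} and the Cauchy--Schwarz inequality,
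\begin{align*}
 \E\Psi(V_v)-\E\Psi(V_u)&\geq\frac13\,\E\frac{\mathbf{1}_{\{V_u\in Q\}}}{|V_u|+3}
 \geq\frac{\Pp(V_u\in Q)^2}{3(\E|V_u|+3)}\\
 &\geq\frac1{48H_u}\geq\frac{H_v-H_u}{24}.
\end{align*}
This completes the induction. Since $\Psi(z)\leq42|z|$, we conclude that
\begin{align}\label{strict}
 \err(\tau,\nu)\geq\frac{H(\tau)}{1008\,n}>\frac{D}{2500}\,\frac{H(\tau)}n .
\end{align}

It remains to pass to a manifold. Take a smooth convex function $f$ on $[0,\infty)$ with $f(r)=r$ near $0$ and $f'(r)=5/4$ for $r\geq1$. Let $M$ be the plane with the metric $dr^2+f(r)^2d\theta^2$ in polar coordinates. Its curvature is $-f''/f\leq0$, so $M$ is an Hadamard surface. Let $M_\infty$ be the plane with the metric $dr^2+(5r/4)^2d\theta^2$, that is, the Euclidean cone of total angle $5\pi/2$.

We have $0\leq5r/4-f(r)\leq1/4$. A geodesic of $M$ either lies on a line through the pole, or meets each such line at most once. In the latter case $\theta$ is monotone along it and varies by at most $\pi$. Comparing lengths, we get
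\begin{align*}
 d_M\leq d_{M_\infty}\leq d_M+\pi/4 .
\end{align*}
The space $K$ embeds isometrically in $M_\infty$: send $Q$ to a sector of angle $\pi/2$, and $I$ to the ray at angle $\pi$ from both sides of that sector. So Lemma \ref{transfer} applies with $N=M\times\mathbb{R}^{m-2}$. By (\ref{strict}), the measure $\nu^\lambda$ satisfies (\ref{lowH}) for large $\lambda$.
\end{proof}

\begin{rem}\upshape
Empirical barycenters on cones of total angle larger than $2\pi$ were studied in \cite{hmmn}. The cone $M_\infty$ consists of five quadrants and embeds isometrically in the space of rooted phylogenetic trees with four leaves \cite{bhv}. Thus $(\ref{lowH})$ also holds in that space, for one fixed measure and all $\tau$.
\end{rem}

\begin{proof}[Proof of Corollary $\ref{cor}$]
By Theorems \ref{mth1} and \ref{mth2} and Lemma \ref{basic}, we always have $\err(\tau,\nu)\leq D\sqrt{c(\tau)/n}$, while $\err(\tau,\nu_2)\geq c(\tau)/(12n)$. Since $d(s_\tau,b(\nu))\leq D$, convergence in probability is equivalent to convergence in mean. This proves (1).

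Integrating (\ref{gauss}) over $r$ gives a bound of the form $\err(\tau,\nu)\leq CD/\sqrt n$. Conversely, such a bound, (\ref{conc}), and the inequality $((r-t)^+)^2\geq r^2/2-t^2$ for $r,t\geq0$ give
\begin{align*}
 \Pp\big(d(s_\tau,b(\nu))\geq r\big)\leq2e^{2C^2}e^{-nr^2/D^2}.
\end{align*}
Hence (2) and (3) follow from Theorems \ref{mth1} and \ref{mth2}.
\end{proof}

\subsection{Comparison of the two rates}
To \emph{join} two trees is to make their roots the children of a new root. To \emph{append} a leaf to a tree is to join the tree with a single vertex. Suppose that $Z$ has the value $U\geq0$ at the root of a tree, and that we successively append leaves with values $a_1\eps_1,\dots,a_l\eps_l$, where the signs are new. Put $S_k:=\sum_{i\leq k}a_i\eps_i$ and $\Gamma:=\max_{0\leq k\leq l}(-S_k)$. By induction on $l$, the value of $Z$ at the new root is
\begin{align}\label{skor}
 U+S_l+(\Gamma-U)^+ .
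\end{align}
L\'evy's maximal inequality $\Pp(\Gamma>t)\leq2\Pp(S_l>t)$, $t>0$, gives
\begin{align}\label{levy}
 \E\Gamma\leq\E|S_l|\leq\Big(\sum a_i^2\Big)^{1/2}.
\end{align}

\begin{lem}\label{example}
Let $\tau^0$ have two leaves, each with coefficient $1$. Construct $\tau^j$ by joining two copies of $\tau^{j-1}$ and then appending leaves whose positive coefficients have squares adding up to $4^j$. Let $(a_i)$ be the coefficients of all leaves of $\tau^j$. Then
\begin{align*}
 x_j:=2^{-j}\,\E Z_o\big((a_i\eps_i)_i\big)\leq4+2\sqrt{\log j}\qquad(j\geq1).
\end{align*}
\end{lem}

\begin{proof}
We apply (\ref{skor}) to $\tau^k$, with $U$ the sum of the values of $Z$ at the roots of the two copies of $\tau^{k-1}$. We have $\E U=2^kx_{k-1}$ and $\E\Gamma\leq2^k$, so
\begin{align*}
 0\leq x_k-x_{k-1}=2^{-k}\,\E(\Gamma-U)^+\leq1 .
\end{align*}
The squares of all coefficients of $\tau^k$ add up to $2\cdot4^k$, and changing $\eps_i$ changes $\Gamma-U$ by at most $2a_i$. By Theorem \ref{mcd},
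\begin{align*}
 \Pp\big(2^{-k}(\Gamma-U)\geq1-x_{k-1}+s\big)\leq e^{-s^2/4}\qquad(s\geq0).
\end{align*}
If $x_{k-1}\geq1+2\sqrt{\log j}$, it follows that
\begin{align*}
 x_k-x_{k-1}\leq\int_{2\sqrt{\log j}}^\infty e^{-s^2/4}ds\leq\frac{\sqrt\pi}j .
\end{align*}
Since $x_0=1/2$, we obtain $x_j\leq(1+2\sqrt{\log j})+1+\sqrt\pi$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{mth3}$]
We begin with the example. In Lemma \ref{example}, append $4^j$ leaves with coefficient $1$ at the $j$-th stage. Then $\tau^k$ has $2\cdot4^k$ leaves, and $R(\tau^k)\leq2^k(4+2\sqrt{\log k})$. From $H(\tau^k)^2=4H(\tau^{k-1})^2+4^k$ we get $H(\tau^k)^2=(k+2)4^k$. For $k\geq3$, let $\tau_k$ be $\tau^k$ with $\lceil4^k\log k\rceil$ more leaves appended. Then $n_k$ is of order $4^k\log k$. By (\ref{skor}) and (\ref{levy}),
\begin{align*}
 R(\tau_k)\leq R(\tau^k)+\sqrt{n_k}=O(\sqrt{n_k}).
\end{align*}
On the other hand $H(\tau_k)^2\geq k4^k$, which is of order $n_k\log n_k/\log\log n_k$. The last assertion of the theorem follows from Corollary \ref{cor}.

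Now let $\tau$ be arbitrary and put $R:=R(\tau)$. We know from Lemma \ref{basic} that $R\leq H(\tau)$. Put $\Lambda_v:=\sum_{v'\leq v}\ell_{v'}/R_{v'}$, the sum being over inner vertices. We have
\begin{align}\label{HRL}
 H_v^2\leq R_v\Lambda_v .
\end{align}
Indeed, with sums over the inner children $v'$ of $v$, induction and the Cauchy--Schwarz inequality give
\begin{align*}
 H_v^2=\Big(\sum H_{v'}\Big)^2+\ell_v\leq\Big(\sum R_{v'}\Big)\Big(\sum\Lambda_{v'}\Big)+\ell_v\leq R_v\Lambda_v .
\end{align*}

\begin{claim}\label{lambda}
For every $\kappa\geq1$,
\begin{align*}
 \Lambda_o\leq\Big(\frac{2\log_2n}\kappa+144\kappa+48\cdot11^{73\kappa}\Big)R .
\end{align*}
\end{claim}

\begin{proof}
The inner vertices form a rooted tree with at most $n/2$ ends. Lemma \ref{layers} partitions it into at most $\log_2n$ layers of vertical paths. Along each path $R_v$ is monotone and at least $1/2$. We cut the path into the subpaths $P$ on which $t_P\leq R_v<2t_P$, where $t_P\in\{1/2,1,2,4,\dots\}$. Put $\ell_P:=\sum_{v\in P}\ell_v$. Then $\Lambda_o\leq\sum_P\ell_P/t_P$. Lemma \ref{basic} gives $n_v\leq12R_v^2$, and so $\ell_P\leq48t_P^2$. We consider three kinds of subpaths.

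(a) \emph{Subpaths with $\ell_P<t_P^2/\kappa$.} Each contributes at most $t_P/\kappa$. On a path with top $v$, the numbers $t_P$ add up to at most $2R_v$. By (\ref{anti}), each layer contributes at most $2R/\kappa$.

(b) \emph{Subpaths with $t_P<3\kappa$.} Their vertices satisfy $R_v<6\kappa$. The maximal inner vertices with this property form an antichain $A$. The total contribution is thus at most
\begin{align*}
 2\sum_{v\in A}n_v\leq24\sum_{v\in A}R_v^2\leq144\kappa R .
\end{align*}

(c) \emph{Subpaths with $\ell_P\geq t_P^2/\kappa$ and $t_P\geq3\kappa$.} For any subpath $P$ with top $v$, let $U$ be the sum of $Z_{v'}$ over all inner vertices $v'\notin P$ whose parent is in $P$, and put $\Delta_P:=R_v-\E U$. By superadditivity $\Delta_P\geq0$, and the sum of $\Delta_P$ over all subpaths telescopes to $R$. Let $S$ be the sum of the signs at the $\ell_P$ leaves whose parent is in $P$. It is independent of $U$, and $Z_v\geq(U+S)^+$. Since $\E U<2t_P$, Jensen's inequality in $U$ gives
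\begin{align*}
 \Delta_P\geq\E(U+S)^-\geq\E(2t_P+S)^-\geq t_P\,\Pp(S\leq-3t_P).
\end{align*}
For a subpath of the present kind $3t_P\leq\ell_P$, so (\ref{reverse}) yields $\Delta_P\geq11^{-73\kappa}t_P$. Hence $\ell_P/t_P\leq48t_P\leq48\cdot11^{73\kappa}\Delta_P$, and the total contribution is at most $48\cdot11^{73\kappa}R$.
\end{proof}

We choose $\kappa:=\max\{1,\frac1{146}\log_{11}\log_2n\}$, so that $11^{73\kappa}\leq11^{73}+\sqrt{\log_2n}$. Claim \ref{lambda} then gives $\Lambda_o=O(R\log n/\log\log n)$, and (\ref{HRL}) completes the proof.
\end{proof}

\subsection{Depth}

\begin{proof}[Proof of Theorem $\ref{mth4}$]
Part (1) follows from Theorem \ref{mth1} and Lemma \ref{basic}, since $12\sqrt{24}<60$.

For (2) we use $\nu_k$ on $T_k$ with $k$ large. Put $J:=\log_2(2n/h)$; as $h<n$, we have $J>1$. Define functions $X_v$ of the signs $\eps_i=\psi(Y_i)$ by $X_i:=p_i\eps_i$ and
\begin{align*}
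 X_v:=\begin{cases}-|X_u-X_w|&\text{if }X_u<0\text{ and }X_w<0,\\ X_u+X_w&\text{otherwise}.\end{cases}
\end{align*}
Outside an event of probability at most $n^2/k$, each of the rays $1,\dots,k$ contains at most one of the $Y_i$. In that case (\ref{oplus}) gives $\psi(p_vs_v)=X_v$ for all $v$, because $s_v$ lies on a ray containing some $Y_i$ with $i\in L_v$. Since $|X_o|\leq1$, we get
\begin{align}\label{star}
 \err(\tau,\nu_k)\geq\E X_o^+-n^2/k .
\end{align}

\begin{claim}\label{weighted}
We have $\E X_o^+\geq1/(34\sqrt{hJ})$.
\end{claim}

\begin{proof}
Put $S_v:=\sum_{i\in L_v}p_i\eps_i$ and $\mu_v:=\max_{i\in L_v}p_i$. From $X_v\geq X_u+X_w$ and $X_v\geq\min\{X_u,X_w\}$, we obtain $X_v\geq\max\{S_v,-\mu_v\}$. If $\mu_o\geq1/2$, then $\E X_o^+\geq\frac12\E|S_o|\geq\mu_o/2\geq1/4$. So assume that $\mu_o<1/2$.

For inner $v$, put $\alpha_v:=\min\{\mu_u,\mu_w\}$. By induction, with sums over inner vertices $v'$,
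\begin{align*}
 G_v:=\sum_{v'\leq v}\alpha_{v'}^2=\sum_{i\in L_v}p_i^2-\mu_v^2,\qquad\sum_{v'\leq v}\alpha_{v'}=p_v-\mu_v .
\end{align*}
Let $S_v'$ be $S_v$ with one term of weight $\mu_v$ removed. Considering the event that the sign of this term is $-1$, and using (\ref{khin}), we get
\begin{align*}
 \E X_v\geq\E\max\{S_v,-\mu_v\}=\E(S_v+\mu_v)^-\geq\tfrac12\E(S_v')^-\geq\tfrac17\sqrt{G_v}.
\end{align*}
Thus $F_v:=7\,\E X_v$ is superadditive and $F_v\geq\sqrt{G_v}$.

Call an inner vertex \emph{small} if $n_v\leq h$, and \emph{large} otherwise. For small $v$ we have $\sum_{v'\leq v}\alpha_{v'}\leq\sqrt{hG_v}\leq\sqrt hF_v$. Applying (\ref{anti}) to the maximal small vertices, we obtain
\begin{align*}
 \sum_{v\text{ small}}\alpha_v\leq\sqrt h\,F_o .
\end{align*}

The large vertices form a rooted tree with at most $n/h$ ends, which splits into at most $J$ layers by Lemma \ref{layers}. On a vertical path $v_1,\dots,v_l$ with top $v_l$,
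\begin{align*}
 \sum_{i=1}^l\frac{\alpha_{v_i}^2}{F_{v_i}}\leq\sum_{i=1}^l\frac{\alpha_{v_i}^2}{(\alpha_{v_1}^2+\dots+\alpha_{v_i}^2)^{1/2}}\leq2\sqrt{G_{v_l}}\leq2F_{v_l}.
\end{align*}
By (\ref{anti}), the sum of $\alpha_v^2/F_v$ over all large $v$ is at most $2JF_o$. The inner vertices at a given distance from the root form an antichain, so we also have $\sum_vF_v\leq hF_o$. The Cauchy--Schwarz inequality now gives $\sum_{v\text{ large}}\alpha_v\leq\sqrt{2hJ}\,F_o$. Altogether,
\begin{align*}
 \frac12<1-\mu_o=\sum_v\alpha_v\leq7(1+\sqrt2)\sqrt{hJ}\;\E X_o .
\end{align*}
Since $14(1+\sqrt2)<34$, the claim follows.
\end{proof}

As $D=2$, Claim \ref{weighted} and (\ref{star}) give the required inequality, with strict sign, for large $k$. Finally, map the rays of $T_k$ isometrically onto $k+1$ distinct rays issuing from a point of $\mathbb{H}^m$. By the hyperbolic law of cosines, this changes distances by a bounded amount. Lemma \ref{transfer} completes the proof.
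\end{proof}

\begin{rem}\label{weights}\upshape
In Lemma \ref{example}, append a single leaf with coefficient $2^j$ at the $j$-th stage. Then $\tau^j$ has depth $h=2j+1$ and $n=3\cdot2^j-1$ leaves, and its coefficients add up to $(j+2)2^j$. Take weights proportional to the coefficients. By Lemmas \ref{fold} and \ref{example}, every $\nu$ on every $\mathbb{R}$-tree satisfies
\begin{align*}
 \err(\tau^j,\nu)\leq3D\,\frac{4+2\sqrt{\log j}}{j+2}=O\Big(\frac{D\sqrt{\log h}}h\Big).
\end{align*}
The lower bound in Theorem \ref{mth4}\,(2) is of order $D/h$ here. So for $\mathbb{R}$-trees the factor $\log_2(2n/h)$ in that theorem cannot be replaced by any smaller power of itself.
\end{rem}

\end{document}
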